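# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF REWEIGHTED LEAST SQUARES ESTIMATORS

Claude

*Autonomous unpublished manuscript*

This paper gives an elementary proof of the main theorem of Gervini and Yohai (2002). The theorem provides the normal limit law of least squares estimators weighted by means of a root-$n$ consistent initial fit and a convergent random cutoff value. It assumes symmetric errors, regularity of the weights and the design and, for a finite limiting cutoff, an asymptotically linear initial fit. Two monotonicity properties take the place of entropy bounds and the functional central limit theorem, and one of the original assumptions is removed. Full efficiency of the adaptive estimator under normal errors follows. The companion theorem for hard rejection and slower initial fits is proved under a joint condition on the regression and scale rates, and an example shows that this condition cannot be omitted.

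*Key words and phrases.* Adaptive cutoff, efficient estimation, maximal inequality, monotone map, weighted least squares.

## 1. Introduction.

In this paper we consider the limit distribution of regression estimators that downweight the observations with large residuals from a robust fit and then apply least squares. With a fixed cutoff value, as in Rousseeuw and Leroy (1987), this procedure loses efficiency, and He and Portnoy (1992) showed that it inherits the rate of convergence of the initial fit. Gervini and Yohai (2002), hereafter GY, let the data choose the cutoff. Their robust and efficient weighted least squares estimator (REWLSE) combines high breakdown with full efficiency at the normal model. The central result is their Theorem 4.1, which gives the limit law for arbitrary convergent cutoff values.

The difficulty is that the weights may be discontinuous and depend on two estimated quantities, the initial fit and the cutoff, the second of which converges at no specified rate. GY treat both together as the index of a stochastic process. They use the entropy theory, maximal inequalities and functional central limit theorem of Pollard (1990).

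Expansions of related one-step estimators go back to Bickel (1975) and Ruppert and Carroll (1980). The closest later work is the theory of weighted and marked empirical processes of Johansen and Nielsen (2016) and Berenguer-Rico, Johansen and Nielsen (2019), extended to instrumental variables by Jiao (2026). It reaches models that we do not consider, such as time series regressions. However, it concerns zero–one weights and errors with a density, and it relies on chaining and exponential martingale inequalities.

We give a proof that treats the two estimated quantities separately. For every $s\ge0$, the discarded part $r\{1-w(s|r|)\}$ of a residual $r$ is nondecreasing in $r$. Hence the weighted score is, up to a linear term, a monotone map of the initial fit, even after the random cutoff has been substituted. It is therefore enough to study a *fixed* value of the fit. Only the scalar cutoff is then left, and the weights are monotone in it, so Doob's inequality for partial sums controls it. No chaining, entropy bound or weak convergence of processes is needed.

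Both devices have precedents. Bickel (1975) wrote scores as differences of monotone functions. The passage from pointwise to locally uniform convergence of monotone maps appears in Rockafellar (1970, Theorem 25.7), Brown (1985) and Ritov (1987), and is akin to the convexity lemma of Pollard (1991). The maximal inequality is a version of the symmetrization argument for weighted empirical distributions in Marcus and Zinn (1984). Our contribution is to reduce the theorem to these two facts, and we prove both in the form required.

Section 2 defines the estimators and Section 3 states the results. Appendix A contains the whole proof of the main theorem. Appendix B contains the applications to the adaptive cutoff values.

## 2. The reweighted estimators.

Let
$$y_i=\mathbf x_i'\theta+u_i,\qquad i=1,\dots,n,$$
with deterministic $\mathbf x_i\in\mathbb R^p$ and i.i.d. errors with distribution function $F_0(\cdot/\sigma)$. Inside expectations, $u$ denotes a generic error. Let $\mathbf T_{0n}$ and $S_n$ be initial estimators of $\theta$ and $\sigma$. Given a weight function $w$ and a possibly random cutoff value $t_n>0$, put
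$$w_i=w\left(\frac{|y_i-\mathbf x_i'\mathbf T_{0n}|}{S_nt_n}\right).$$
The weighted least squares estimator (WLSE) $\mathbf T_{1n}$ is the solution of
$$\sum_i w_i\mathbf x_i(y_i-\mathbf x_i'\mathbf T_{1n})=\mathbf 0.$$
In all our results, $S_n>0$ and the solution is unique with probability tending to 1. The definition outside this event is immaterial.

For a distribution $F$, let $F^+$ be the distribution function of $|X|$ when $X\sim F$. Let $F_n^+$ be the empirical distribution function of the values $|y_i-\mathbf x_i'\mathbf T_{0n}|/S_n$. Fix $\eta>0$ and a reference distribution $F$ with finite variance, usually the standard normal $\Phi$. The REWLSE is the WLSE with
$$d_n=\sup_{t\ge\eta}\{F^+(t)-F_n^+(t)\}^+,\qquad t_n=\min\{t:F_n^+(t)\ge1-d_n\}.\tag{1}$$

## 3. Asymptotics of the reweighted estimators.

**3.1. The main theorem.** Let $t_0\in(0,\infty]$ be the limit of the cutoff values and put $s_0=1/(\sigma t_0)$. For $s\ge0$ define
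$$h_1(s,t)=E\,w(s|u-t|),\qquad h_2(s,t)=E\{u\,w(s|u-t|)\}.$$
We keep the labels of GY for the assumptions, each of which is implied by its counterpart there.

W1. The function $w:[0,\infty)\to[0,1]$ is nonincreasing and right continuous, equals 1 at 0 and vanishes on $[1,\infty)$.

W2. $h_1$ is continuous at $(s_0,0)$. Its value there is denoted by $\tau_1$.

W3. $\partial h_2/\partial t$ exists near $(s_0,0)$ and is continuous at that point. Its value there is denoted by $\tau_2$.

A1. $(\mathbf T_{0n},S_n)\to(\theta,\sigma)$ in probability.

A3. With $\Sigma_n=n^{-1}\sum_i\mathbf x_i\mathbf x_i'$, there are a bounded odd function $\psi$ and matrices $\Gamma_n$ such that
$$\mathbf T_{0n}-\theta=\Gamma_n^{-1}n^{-1}\sum_i\psi(u_i/\sigma)\mathbf x_i+o_P(n^{-1/2}),$$
and $\Sigma_n^{1/2}\Gamma_n^{-1}\Sigma_n^{1/2}$ tends in probability to a symmetric matrix $\Gamma$.

A4. The eigenvalues of $\Sigma_n$ stay away from 0.

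A5. $\lim_{K\to\infty}\limsup_n n^{-1}\sum_i\|\mathbf x_i\|^2I(\|\mathbf x_i\|>K)=0$.

We standardize the carriers and the estimators by
$$\mathbf z_i=(n\Sigma_n)^{-1/2}\mathbf x_i,\qquad \mathbf b_{jn}=(n\Sigma_n)^{1/2}(\mathbf T_{jn}-\theta),\quad j=0,1.$$
By A5, $\Sigma_n$ is bounded and $\max_i\|\mathbf x_i\|^2=o(n)$. Together with A4 this gives
$$\sum_i\mathbf z_i\mathbf z_i'=\mathrm I,\qquad\sum_i\|\mathbf z_i\|^2=p,\qquad\max_i\|\mathbf z_i\|\to0.\tag{2}$$

**THEOREM 3.1.** *Let $\mathbf T_{1n}$ be a WLSE whose cutoff values tend in probability to $t_0\in(0,\infty]$. Assume that $F_0$ is symmetric, that* W1–W3, A1, A4 *and* A5 *hold and that $\tau_1>0$. If $t_0=\infty$, assume also that $Eu^2<\infty$.*

(i) *If $\mathbf T_{0n}-\theta=O_P(n^{-1/2})$, then*
$$\tau_1\mathbf b_{1n}=\sum_iw(s_0|u_i|)u_i\mathbf z_i+\tau_2\mathbf b_{0n}+o_P(1).\tag{3}$$

(ii) *If* A3 *holds, then*
$$\sqrt n\,\Sigma_n^{1/2}(\mathbf T_{1n}-\theta)\to_DN\big(\mathbf 0,V(t_0)/\tau_1^2\big),$$
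*where $V(t_0)=E\{A(u)^2\}$ and $A(u)=w(s_0|u|)u\,\mathrm I+\tau_2\psi(u/\sigma)\Gamma$. For $t_0=\infty$ the limit is $N(\mathbf 0,Eu^2\,\mathrm I)$, and* A3 *may be replaced by $\mathbf T_{0n}-\theta=O_P(n^{-1/2})$.*

Part (ii) contains Theorem 4.1 of GY in full. The conditions $t_0>0$ and $\tau_1>0$ are implicit there, since the limit is otherwise undefined. Our variance condition is equivalent to their requirement that $V(t_0)$ be finite. Their assumption W4, on two further integrals of the weights, is not used. As in GY, $F_0$ need not have a density.

**3.2. Efficiency of the REWLSE.** The cutoff values (1) diverge when the errors have unbounded support and tails no heavier than those of $F$:

E1. $F_0$ is continuous and symmetric, has unbounded support, and satisfies $F_0^+\ge F^+$ on $[\eta,\infty)$.

Note that E1 implies $Eu^2<\infty$.

**COROLLARY 3.1.** *Let $\mathbf T_{1n}$ be the REWLSE. Assume* E1, W1, A1, A4, A5, *condition* W3 *with $s_0=0$, and $\mathbf T_{0n}-\theta=O_P(n^{-1/2})$. Then $t_n\to\infty$ in probability and*
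$$\mathbf b_{1n}=\sum_iu_i\mathbf z_i+o_P(1)\to_DN(\mathbf 0,Eu^2\,\mathrm I).\tag{4}$$
*If $F_0=F=\Phi$, conditions* E1 *and* W3 *hold automatically.*

The sum in (4) is the standardized error of the ordinary least squares estimator. Thus the REWLSE is fully efficient at the normal model.

**3.3. Slower initial estimators.** The maximal inequality of Appendix A also handles initial estimators such as the least median of squares, whose rate is $n^{-1/3}$ [Davies (1990)].

**THEOREM 3.2.** *Let $\mathbf T_{1n}$ be the REWLSE with $w(t)=I(t<1)$. Assume* E1, A4 *and $\sum_i\|\mathbf x_i\|^3=O(n)$. Let $F_0$ have a differentiable density $f_0$ such that $(1+t^2)f_0'(t)$ is bounded and, for some $C,\gamma>0$,*
$$tf_0(t)\le C\{1-F_0^+(t)\}^\gamma,\qquad t\ge0.$$
*If $\mathbf T_{0n}-\theta=O_P(n^{-\tau})$ and $S_n-\sigma=O_P(n^{-\kappa})$, where*
$$\tau>1/4,\qquad0<\kappa\le1/2,\qquad\tau+\gamma\kappa>1/2,$$
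*then* (4) *holds.*

Theorem 4.2 of GY has $\gamma=1/2$ and $\tau>1/4$, and as printed it allows $\kappa=1/4$. Theorem 3.2 recovers it for root-$n$ consistent scale estimators. For normal errors it also recovers it with $\kappa=1/4$, because every $\gamma<1$ is then admissible.

We do not prove the printed statement in its remaining generality, because it is false. Its proof uses Lemma 4.2 of GY, where the first-order term in $S_n-\sigma$ is omitted from a Taylor expansion. Example B.1 gives a counterexample. This does not affect their Theorem 4.1.

## APPENDIX A

**Proof of the main theorem.** We use Doob's inequality in the following form: independent centered random vectors $\xi_i$ satisfy
$$E\max_k\Big\|\sum_{i\le k}\xi_i\Big\|^2\le4\sum_iE\|\xi_i\|^2.$$

**LEMMA A.1.** *Let $(\mathbf a_i,H_i)$, $1\le i\le n$, be independent pairs, where $\mathbf a_i$ is a random vector and $H_i:[\alpha,\beta]\to[0,1]$ is a random nondecreasing right-continuous function. Then, whenever the right side is finite,*
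$$E\sup_s\Big\|\sum_i\big[\mathbf a_iH_i(s)-E\{\mathbf a_iH_i(s)\}\big]\Big\|^2\le16\sum_iE\{\|\mathbf a_i\|^2H_i(\beta)\}.$$

PROOF. By Jensen's inequality, the left side does not decrease if each inner expectation is replaced by an independent copy of $\mathbf a_iH_i(s)$. The resulting differences are symmetric, so they may be multiplied by independent random signs $\varepsilon_i$. Hence the left side is at most $4E\sup_s\|\sum_i\varepsilon_i\mathbf a_iH_i(s)\|^2$.

Condition on the pairs and put $B_y(s)=\{i:H_i(s)>y\}$. Since $H_i(s)=\int_0^1I(H_i(s)>y)\,dy$,
$$\sup_s\Big\|\sum_i\varepsilon_i\mathbf a_iH_i(s)\Big\|^2\le\int_0^1\sup_s\Big\|\sum_{i\in B_y(s)}\varepsilon_i\mathbf a_i\Big\|^2dy.$$
For fixed $y$ the sets $B_y(s)$ grow with $s$, so they are initial segments of a single ordering of $B_y(\beta)$. By Doob's inequality, the conditional mean of the integrand is at most $4\sum_i\|\mathbf a_i\|^2I(H_i(\beta)>y)$. Integrate over $y$ and take expectations. □

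**LEMMA A.2.** *Let $\mathbf R_n:\mathbb R^p\to\mathbb R^p$ be random maps such that, for a constant $L\ge0$ and all $\mathbf b,\mathbf b^*$,*
$$(\mathbf b^*-\mathbf b)'\{\mathbf R_n(\mathbf b^*)-\mathbf R_n(\mathbf b)\}\ge-L\|\mathbf b^*-\mathbf b\|^2.\tag{5}$$
*If $\mathbf R_n(\mathbf b)=o_P(1)$ for each fixed $\mathbf b$, then $\mathbf R_n(\mathbf b_n)=o_P(1)$ whenever $\mathbf b_n=O_P(1)$.*

PROOF. Fix $K,\delta>0$ and a finite $\delta$-net $B$ of the ball of radius $K+2\delta$. Given $\|\mathbf b\|\le K$, write $\mathbf R_n(\mathbf b)=\|\mathbf R_n(\mathbf b)\|\mathbf e$ with $\|\mathbf e\|=1$, and choose $\mathbf b^*\in B$ within $\delta$ of $\mathbf b+2\delta\mathbf e$. Then $\|\mathbf b^*-\mathbf b\|\le3\delta$ and, by (5),
$$\delta\|\mathbf R_n(\mathbf b)\|\le(\mathbf b^*-\mathbf b)'\mathbf R_n(\mathbf b)\le3\delta\|\mathbf R_n(\mathbf b^*)\|+9L\delta^2.$$
So $\sup_{\|\mathbf b\|\le K}\|\mathbf R_n(\mathbf b)\|\le3\max_B\|\mathbf R_n\|+9L\delta=o_P(1)+9L\delta$. Since $K$ and $\delta$ are arbitrary, the lemma follows. □

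PROOF OF THEOREM 3.1. (i) Put $s_n=1/(S_nt_n)$, which tends to $s_0$ in probability, and $\phi_s(r)=r\,w(s|r|)$. Define
$$\mathbf N_n(s,\mathbf b)=\sum_i\phi_s(u_i-\mathbf z_i'\mathbf b)\mathbf z_i,\qquad\mathbf Z_n=\mathbf N_n(s_0,\mathbf 0),\qquad G_n=\sum_iw_i\mathbf z_i\mathbf z_i'.$$
The equations defining $\mathbf T_{1n}$ read
$$G_n(\mathbf b_{1n}-\mathbf b_{0n})=\mathbf N_n(s_n,\mathbf b_{0n}).$$
Here $\mathbf b_{0n}=O_P(1)$ by assumption. Also $\mathbf Z_n=O_P(1)$, since it has mean $\mathbf 0$ and covariance $E\phi_{s_0}^2(u)\,\mathrm I$. Therefore (3) follows if we show that $G_n=\tau_1\mathrm I+o_P(1)$ and $\mathbf R_n(\mathbf b_{0n})=o_P(1)$, where
$$\mathbf R_n(\mathbf b)=\mathbf N_n(s_n,\mathbf b)-\mathbf Z_n-(\tau_2-\tau_1)\mathbf b.$$

*Step 1: a bound on the variation of the weights.* Take constants $\delta_n\to0$ so slowly that $P(|s_n-s_0|\le\delta_n)\to1$ and $\max_i\|\mathbf z_i\|=o(\delta_n)$. Put $J_n=[\alpha_n,\beta_n]=[(s_0-\delta_n)^+,s_0+\delta_n]$. As $s$ ranges over $J_n$ and $d$ over $[-\delta_n,\delta_n]$, the weight $w(s|u-d|)$ varies by at most
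$$\Delta_n(u)=w\big(\alpha_n(|u|-\delta_n)^+\big)-w\big(\beta_n(|u|+\delta_n)\big)\in[0,1].$$

With probability 1, $w$ is continuous at $s_0|u|$. For $s_0=0$ this is part of W1. For $s_0>0$, the mean jump of $w$ at $s_0|u|$ equals $\lim_{\delta\downarrow0}\{h_1(s_0-\delta,0)-h_1(s_0+\delta,0)\}$, which is 0 by W2. Thus $\Delta_n(u)\to0$ almost surely.

If $s_0>0$, then $\Delta_n$ vanishes outside a fixed bounded interval for large $n$. If $s_0=0$, then $Eu^2<\infty$. In both cases dominated convergence gives
$$\lambda_n:=E\{(1+u^2)\Delta_n(u)\}\to0.$$

*Step 2: the matrix $G_n$.* With probability tending to 1 we have $s_n\in J_n$ and $\max_i|\mathbf z_i'\mathbf b_{0n}|\le\delta_n$. On this event
$$\Big\|G_n-\sum_iw(s_0|u_i|)\mathbf z_i\mathbf z_i'\Big\|\le\sum_i\|\mathbf z_i\|^2\Delta_n(u_i),$$
and the right side has mean at most $p\lambda_n$. The sum on the left has mean $\tau_1\mathrm I$, and its entries have variances at most $\sum_i\|\mathbf z_i\|^4\to0$. So $G_n=\tau_1\mathrm I+o_P(1)$.

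*Step 3: a fixed $\mathbf b$.* Write $r_i=u_i-\mathbf z_i'\mathbf b$, and let $n$ be so large that $\max_i|\mathbf z_i'\mathbf b|\le\delta_n\le1$. Symmetry gives $h_2(s,0)=0$. By W2, W3 and the mean value theorem, as $(s,d)\to(s_0,0)$,
$$E\phi_s(u-d)=h_2(s,d)-d\,h_1(s,d)=\{\tau_2-\tau_1+o(1)\}d.$$
In view of (2),
$$\sup_{s\in J_n}\|E\mathbf N_n(s,\mathbf b)-(\tau_2-\tau_1)\mathbf b\|\to0.\tag{6}$$

Next put $H_i(s)=w(\alpha_n|r_i|)-w(s|r_i|)$, which is nondecreasing and right continuous on $J_n$. Then
$$\mathbf N_n(s,\mathbf b)-\mathbf Z_n=\sum_i\{\phi_{\alpha_n}(r_i)-\phi_{s_0}(u_i)\}\mathbf z_i-\sum_ir_i\mathbf z_iH_i(s).$$
The first sum does not involve $s$. Its coefficients are bounded by $\delta_n+|u_i|\Delta_n(u_i)$, so its mean squared deviation from its mean is at most $2p(\delta_n^2+\lambda_n)$.

For the second sum, $r_i^2H_i(\beta_n)\le2(1+u_i^2)\Delta_n(u_i)$. By Lemma A.1, its largest squared deviation from its mean over $J_n$ has expectation at most $32p\lambda_n$. Since $E\mathbf Z_n=\mathbf 0$, we obtain
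$$\sup_{s\in J_n}\|\mathbf N_n(s,\mathbf b)-\mathbf Z_n-E\mathbf N_n(s,\mathbf b)\|=o_P(1).$$
Together with (6) and $P(s_n\in J_n)\to1$, this proves $\mathbf R_n(\mathbf b)=o_P(1)$.

*Step 4: the random $\mathbf b_{0n}$.* The function $r-\phi_s(r)=r\{1-w(s|r|)\}$ is odd, and on $[0,\infty)$ it is a product of nonnegative nondecreasing functions. It is therefore nondecreasing, that is,
$$(r^*-r)\{\phi_s(r^*)-\phi_s(r)\}\le(r^*-r)^2.$$
Apply this with $r=u_i-\mathbf z_i'\mathbf b$ and $r^*=u_i-\mathbf z_i'\mathbf b^*$ and sum over $i$. By (2),
$$(\mathbf b^*-\mathbf b)'\{\mathbf N_n(s,\mathbf b^*)-\mathbf N_n(s,\mathbf b)\}\ge-\|\mathbf b^*-\mathbf b\|^2.$$
This holds for every sample and every $s$, in particular for $s=s_n$. Thus $\mathbf R_n$ satisfies (5) with $L=1+|\tau_2-\tau_1|$. Lemma A.2 gives $\mathbf R_n(\mathbf b_{0n})=o_P(1)$, and (3) is proved.

(ii) Under A3, $\mathbf b_{0n}=\Gamma\sum_i\psi(u_i/\sigma)\mathbf z_i+o_P(1)=O_P(1)$. So (i) applies and gives
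$$\tau_1\mathbf b_{1n}=\sum_iA(u_i)\mathbf z_i+o_P(1).$$
If $t_0=\infty$, then $\tau_1=1$, $\tau_2=0$ and $A(u)=u\,\mathrm I$, and the same expansion follows from (i) without A3.

The matrices $A(u_i)$ are i.i.d., symmetric, centered and square integrable. By (2) the sum has covariance $E\{A(u)^2\}$. For each $\varepsilon>0$ its Lindeberg sum is at most
$$p\,E\big\{\|A(u)\|^2I\big(\|A(u)\|\max_i\|\mathbf z_i\|>\varepsilon\big)\big\}\to0.$$
Lindeberg's central limit theorem completes the proof. □

## APPENDIX B

**Proofs for the adaptive cutoff values.** Rescaling the responses, we take $\sigma=1$. Write $\mathbf v_n=\mathbf T_{0n}-\theta$ and $e_n=\sup_t|F_n^+(t)-F_0^+(t)|$. When $F_0$ has a density, put $g(t)=tf_0(t)$. Under E1 we have $d_n\le e_n$, so (1) gives
$$1-F_0^+(t_n)\le2e_n.\tag{7}$$

PROOF OF COROLLARY 3.1. For $\varepsilon>0$, the proportion of indices with $|\mathbf x_i'\mathbf v_n|>\varepsilon$ is at most $\varepsilon^{-2}\mathbf v_n'\Sigma_n\mathbf v_n=o_P(1)$. By the Glivenko–Cantelli theorem, uniformly in $t$,
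$$F_0^+(S_nt-\varepsilon)-o_P(1)\le F_n^+(t)\le F_0^+(S_nt+\varepsilon)+o_P(1).$$
Since $F_0^+$ is a continuous distribution function, $F_0^+(at\pm\varepsilon)\to F_0^+(t)$ uniformly as $(a,\varepsilon)\to(1,0)$. Hence $e_n=o_P(1)$. By (7) and the unbounded support, $t_n\to\infty$ in probability. Condition W2 at $s_0=0$ follows from W1 by dominated convergence, so Theorem 3.1 gives (4).

If $F_0=F=\Phi$, then E1 is clear. Also $h_2(s,t)=\int w(s|r|)g(r+t)\,dr$. By dominated convergence, $\partial h_2/\partial t=\int w(s|r|)g'(r+t)\,dr$, and this is continuous at $(0,0)$. So W3 holds. □

PROOF OF THEOREM 3.2. The assumptions make $f_0$ and $g$ bounded and Lipschitz, and they imply A5. Put $a_n=n^{-\tau}\log n$ and $c_n=S_nt_n$. Then $\sqrt n\,a_n^2\to0$ and $P(\|\mathbf v_n\|\le a_n)\to1$.

*Step 1: the size of the cutoff.* We first show that
$$\sup_{\|\mathbf v\|\le a_n,\ c\ge0}\Big|n^{-1}\sum_iI(|u_i-\mathbf x_i'\mathbf v|\le c)-F_0^+(c)\Big|=O_P(n^{-1/2}\log n).\tag{8}$$
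By monotonicity and $1-F_0^+(n)=O(n^{-2})$, it suffices to consider $c\le n$. Take a $1/n$-net of $\{\|\mathbf v\|\le a_n\}\times[0,n]$ whose size is polynomial in $n$. If $(\mathbf v^*,c^*)$ is a net point nearest to $(\mathbf v,c)$, the average in (8) lies between the two averages
$$n^{-1}\sum_iI\big(|u_i-\mathbf x_i'\mathbf v^*|\le c^*\pm(1+\|\mathbf x_i\|)/n\big).$$

By Hoeffding's (1963) inequality, an average of $n$ independent indicators deviates from its mean by more than $x$ with probability at most $2e^{-2nx^2}$. So, with probability tending to 1, all these averages are within $n^{-1/2}\log n$ of their means. The means are $F_0^+(c)+O(a_n^2+n^{-1})$, because $f_0$ is bounded and, uniformly in $c\ge0$,
$$P(|u-d|\le c)=F_0(c+d)+F_0(c-d)-1=F_0^+(c)+O(d^2).$$
This proves (8).

Moreover, $|F_0^+(S_nt)-F_0^+(t)|\le2\|g\|_\infty|\log S_n|$ for all $t$. Hence $e_n=O_P(n^{-\kappa}\log n)$, and by (7) the same bound holds for $1-F_0^+(c_n)$. Consequently $c_n\to\infty$ in probability and, since $\tau+\gamma\kappa>1/2$,
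$$\sqrt n\,a_n\,g(c_n)=o_P(1).\tag{9}$$

*Step 2: the rejected observations.* Put $D_i=a_n\|\mathbf x_i\|$ and choose constants $K_n\to\infty$ with $P(c_n\ge K_n)\to1$. Then
$$\mu_n:=\sum_i\|\mathbf z_i\|^2E\{(1+u^2)I(|u|+D_i\ge K_n)\}\to0.$$
Indeed, the terms with $D_i\le1$ contribute at most $pE\{(1+u^2)I(|u|\ge K_n-1)\}$. The others contribute $O(\sum_i\|\mathbf z_i\|^2D_i)=O(a_n)$.

When $\|\mathbf v_n\|\le a_n$, both $1-w_i$ and $I(|u_i|\ge c_n)$ lie between $I(|u_i|-D_i\ge c_n)$ and $I(|u_i|+D_i\ge c_n)$. It follows that $\|G_n-\mathrm I\|=O_P(\mu_n)$. It also follows that $\|\sum_i(1-w_i)u_i\mathbf z_i\|$ is at most the value at $c=c_n$ of
$$\Big\|\sum_iu_i\mathbf z_iI(|u_i|\ge c)\Big\|+\sum_i|u_i|\,\|\mathbf z_i\|\{I(|u_i|+D_i\ge c)-I(|u_i|-D_i\ge c)\}.$$

Each of the three indicators is nondecreasing and right continuous in $s=1/c\in[0,1/K_n]$. By Lemma A.1, both sums are within $O_P(\mu_n^{1/2})$ of their means, uniformly in $c\ge K_n$. The first has mean $\mathbf 0$. Since $g$ is Lipschitz, the second has mean
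$$2\sum_i\|\mathbf z_i\|\int_{(c-D_i)^+}^{c+D_i}g(t)\,dt=O\big(\sqrt n\,a_ng(c)+\sqrt n\,a_n^2\big),$$
uniformly in $c$. At $c=c_n$ this is $o_P(1)$ by (9). Thus $G_n\mathbf b_{1n}=\sum_iw_iu_i\mathbf z_i=\sum_iu_i\mathbf z_i+o_P(1)$, and Lindeberg's theorem gives (4). □

**EXAMPLE B.1.** We show that the condition $\tau+\gamma\kappa>1/2$ cannot be deleted from Theorem 3.2. Take $p=1$, $x_i=1$, $\theta=0$, $F=F_0$ and
$$T_{0n}=1-S_n=n^{-\tau},\qquad1/4<\tau<1/3.$$
Let $k(t)=\frac{15}{16}(1-t^2)^2I(|t|\le1)$. Let $m_j$ be proportional to $2^{-j^2}$ with $\sum_{j\ge1}m_j=1/2$, and put $\ell_j=j\sqrt{m_j}\le1$. Define
$$f_0(t)=\sum_{j\ge1}\frac{m_j}{\ell_j}\,k\left(\frac{|t|-3j}{\ell_j}\right).$$

On the $j$th bump, $f_0'=O(j^{-2})$. At distance $y\ell_j$ from its right end, $0\le y\le2$, we have $g^2=O(m_jy^4)$, while $1-F_0^+$ is at least a constant times $m_jy^3$. So the other assumptions of Theorem 3.2 hold with $\gamma=1/2$ and $\kappa=\tau$, as do all those of Theorem 4.2 of GY.

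By (8), $F_n^+(t)=F_0^+(S_nt)+o_P(n^{-\tau})$ uniformly in $t$. With $\rho=2\max_{t\ge\eta}g(t)>0$, it follows from (1) that both $d_n$ and $1-F_0^+(c_n)$ equal $\{\rho+o_P(1)\}n^{-\tau}$.

Consider the sample sizes $n=\lfloor(\rho/m_j)^{1/\tau}\rfloor$ as $j\to\infty$. For $|y|\le1$ we have $1-F_0^+(3j+y\ell_j)=m_j\{2\int_y^1k+o(1)\}$, and so $c_n=3j+o_P(\ell_j)$. Also $n^{-\tau}=o(\ell_j)$. Hence, with probability tending to 1, $g$ is of exact order $\sqrt{m_j}\asymp n^{-\tau/2}$ throughout $[c_n-n^{-\tau},c_n+n^{-\tau}]$. Therefore
$$E\{uI(|u-n^{-\tau}|<c)\}=\int_{c-n^{-\tau}}^{c+n^{-\tau}}g(t)\,dt$$
is positive and of exact order $n^{-3\tau/2}$ at $c=c_n$.

By Lemma A.1, $n^{-1}\sum_iw_iu_i$ differs from this quantity by $O_P(n^{-1/2})$. Since $3\tau/2<1/2$ and $\sum_iw_i\le n$, we conclude that $\sqrt n\,T_{1n}\to\infty$ in probability along these sample sizes.
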